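# Low-Dimensional Embeddings for Kernel Distances without the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel distance to a data set is a standard robust function for topological inference. Its sublevel sets are the superlevel sets of the kernel density estimate. For data on a manifold, Dutta and Dutta showed that random Fourier features preserve the persistent homology of a proxy for this function, in a dimension that grows with $\varepsilon^{-2}$ and with the dimension and volume of the manifold.

We show that for the kernel distance itself, no manifold is needed and no accuracy need be lost. For every Gaussian scale mixture with finite first moment, the persistent homology above density $\tau$ is carried by a compact set of dimension at most $\Lambda(\tau)$. This number depends only on the kernel and on $\tau$, and it is sharp. Almost every linear map to $2\lfloor\Lambda(\tau)\rfloor+1$ dimensions embeds the set. For the Gaussian kernel this means at most $4\log(1/\tau)+1$ dimensions. For the Cauchy kernel it means seven dimensions, for all data and all levels.

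We also give algorithms. The Gaussian barcode above level $\tau$ can be computed to any accuracy in $O(\log(1/\tau))$ dimensions, which is optimal. For the Cauchy and rational quadratic kernels, the entire barcode can be computed to within $\varepsilon$ in time polynomial in the number of points, the ambient dimension and $1/\varepsilon$.

**Keywords:** kernel distance, persistent homology, dimensionality reduction, mean shift, attractors

## 1 Introduction

A positive definite kernel represents a point by a vector in a Hilbert space, and a data set by the mean of its vectors. The distance between the two is the *kernel distance* to the data. Phillips, Wang and Zheng [20] proposed it for geometric inference because it is stable under noise and subsampling. Its persistent homology records the clusters, loops and voids of the data at every density level.

In high dimension this homology is hard to compute, since a grid in $\mathbb R^N$ has exponential size. One approach makes two approximations. The kernel distance is replaced by the kernel power distance, which matches it up to constant factors [20], and the points are then embedded by random Fourier features.

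Boissonnat and Dutta [2] analysed this approach for finite point sets. Dutta and Dutta [8] treated Gaussian kernels on a $d$-dimensional manifold, using roughly $\varepsilon^{-2}d^2\log N$ features. They later improved this to $O(\varepsilon^{-2}(d+\log V))$, where $V$ is a normalized volume, and extended the analysis to Gaussian scale mixtures [9].

These embeddings preserve all pairwise kernel distances, and for that purpose $\Omega(d/\varepsilon^2)$ random features are necessary [9]. The topology may need far fewer dimensions.

**Problem.** Given arbitrary data in $\mathbb R^N$, in how many dimensions can the persistent homology of the kernel distance itself be represented, and can it be computed there efficiently?

We determine this dimension to within a factor of about two. It does not depend on the accuracy, the ambient dimension, the number of points or their geometry. For heavy-tailed kernels it is a constant, and the computation takes polynomial time.

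### 1.1 Preliminaries and Related Work

We use the kernels for which [9] obtains relative error:
$$K(x,y)=k\big(|x-y|^2/2\big),\qquad k(u)=\mathbb E\,e^{-\xi u},$$
where $\xi>0$ is a random variable with finite mean. We rescale space so that $\mathbb E\xi=1$.

Let $\mu$ be a probability measure supported on a set $P\subset\mathbb R^N$ of $n$ points. Its density estimate and superlevel sets are
$$\kappa(x)=\int K(x,p)\,d\mu(p),\qquad X^\lambda=\{x:\kappa(x)\ge\lambda\}\quad(\lambda>0).$$
The squared kernel distance from $x$ to $\mu$ equals a constant minus $2\kappa(x)$. Its sublevel sets are therefore the compact sets $X^\lambda$.

For Euclidean filtrations, Sheehy [22], Lotz [17] and Arya et al. [1] preserve persistent homology by random projection, again with a factor $\varepsilon^{-2}$ in the dimension. Lee et al. [15] used Kirszbraun's theorem to show that $\varepsilon^{-2}\operatorname{polylog}(n/\varepsilon)$ dimensions preserve the maximum of a Gaussian density estimate. Luo, Musco and Widdershoven [18] extended this polylogarithmic bound to a class of kernels that does not include the rational quadratic ones.

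Closest to our setting, Carlsson and Carlsson [3] proved that one step of Gaussian mean shift is a homotopy equivalence from $X^\lambda$ to a continuous alpha shape inside the convex hull of $P$. We iterate such steps and show that the image becomes low-dimensional.

Several of our ideas come from other areas.

- Bounding a Morse index by a trace is the mechanism behind $p$-convexity [21, 13].
- Generic projections of attractors go back to Mañé [19]. Covering an attractor through a few expanding directions is the squeezing method of [10].
- Eldan [12] studies the size of the image of a gradient map in nonlinear large deviations.
- Reading a barcode from a nested pair of complexes follows [4, 7], and cubical approximations appear in [6].

### 1.2 Our Contributions

For $\tau\in(0,1)$ define
$$\Lambda(\tau)=\sup\left\{\frac{\mathbb E[2Uk''(U)]}{\mathbb E[-k'(U)]}\;:\;\mathbb E\,k(U)\ge\tau\right\}.$$
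Here $U\ge0$ ranges over random variables with finitely many values, and $uk''(u)$ is read as $0$ at $u=0$. Lemma 3.2 gives the following values.

| Kernel | $k(u)$ | $\Lambda(\tau)$ |
|---|---|---|
| Gaussian | $e^{-u}$ | $2\log(1/\tau)$ |
| Rational quadratic | $(1+u/\alpha)^{-\alpha}$ | $2(\alpha+1)(1-\tau^{1/\alpha})$ |
| Cauchy | $(1+u)^{-1}$ | $4(1-\tau)$ |
| Matérn, $\nu>1$ | $\xi$ inverse gamma | at most $4\log(1/\tau)+2\log\frac{\nu}{\nu-1}$ |

Homology means Čech homology over a fixed finite field.

**Theorem 1.1 (Exact embedding).** *Let $d=\lfloor\Lambda(\tau)\rfloor$. For every $N$ and $\mu$ there is a compact set $\mathcal A\subset X^\tau$, the* core, *with these properties.*

1. *It is covered by countably many Lipschitz images of subsets of $\mathbb R^d$.*
2. *It contains every critical point of $\kappa$ in $X^\tau$. For every $\lambda\ge\tau$, the inclusion $\mathcal A\cap X^\lambda\subset X^\lambda$ induces an isomorphism in homology.*
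3. *Almost every linear map $G:\mathbb R^N\to\mathbb R^{2d+1}$ is injective on $\mathcal A$. The filtration $(G(\mathcal A\cap X^\lambda))_{\lambda\ge\tau}$ then has exactly the persistence module of $(X^\lambda)_{\lambda\ge\tau}$.*

*Conversely, let $1\le d'<\Lambda(\tau)$ be an integer. There is a measure $\mu$ for which every filtered compact metric space with this persistence module has dimension at least $d'$.*

Theorem 1.1 is qualitative, and its proof combines classical ideas. Most of our work goes into finite versions whose size does not depend on $N$.

A *cubical model in $\mathbb R^t$* is a pair of filtered cubical complexes $C_a\subset C_a'\subset\mathbb R^t$. Its barcode is that of the module $\operatorname{im}(H_*(C_a)\to H_*(C'_a))$. Our models are built from a Gaussian random projection of finitely many landmark points. Errors are bottleneck distances and hold in all homological degrees.

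**Theorem 1.2 (Gaussian kernel).** *Let $h=\log(1/\tau)\ge1$ and $\varepsilon\in(0,1/2]$. In time $nN(1/\tau)^{O(\log(1/\varepsilon))}$ one can compute a cubical model and its barcode, in dimension*
$$t=O(\log(1/\tau)).$$
*With probability at least $0.9$, this barcode is within $\varepsilon h$ of the barcode of $\log(1/\kappa)$ truncated at $h$. For $h\ge16$ and $\varepsilon<1/8$, there are data for which every cubical model with this accuracy has dimension at least $\lfloor h/8\rfloor$.*

**Theorem 1.3 (Heavy-tailed kernels).** *Fix a kernel with $\sup_\tau\Lambda(\tau)<\infty$, and define $r_\varepsilon$ by $k(r_\varepsilon^2/2)=\varepsilon$. Let $\mu$ be uniform on $n$ points and let $\varepsilon\in(0,1/2]$. In time polynomial in $n$, $N$, $1/\varepsilon$ and $r_\varepsilon$ one can compute a cubical model and its barcode, in a dimension that depends only on the kernel. With probability at least $0.9$, this barcode is within $2\varepsilon$ of the entire superlevel barcode of $\kappa$.*

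For rational quadratic kernels $r_\varepsilon\le\sqrt{2\alpha}\,\varepsilon^{-1/(2\alpha)}$, so Theorem 1.3 is a fully polynomial approximation scheme. We know of no earlier such scheme for the barcode of a kernel distance in unbounded dimension.

**Remark 1.4 (Which levels matter).** Suppose $V$ unit balls cover $P$. Partition $P$ into $V$ sets of diameter at most $2$, and discard those of mass below $\delta/V$. For the Gaussian kernel, $\kappa\ge e^{-2}\delta/V$ at every remaining point. Hence $4\log(V/\delta)+9$ dimensions represent the filtration down to a level that contains all but a fraction $\delta$ of the data. One can always take $V\le n$.

**Remark 1.5 (Scope).** Unlike the embeddings of [8, 9], ours do not preserve pairwise kernel distances. The algorithms use more than $2d+1$ dimensions, and their exponents are large. For Matérn kernels we prove only the exact embedding.

### 1.3 Proof Ideas

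The Hessian of $\kappa$ is $-mI$ plus a positive semidefinite matrix of trace at most $\Lambda m$. Gradient ascent therefore contracts all but $\Lambda$ directions. It also maps each superlevel set into itself, so its attractor has the same homology. This attractor is the core.

Three obstacles separate this argument from an algorithm.

First, a set of low dimension can have enormous covering numbers, and the Hessian controls only very small balls. For the Gaussian kernel we prove that a mean-shift step with added noise halves the distance to any given orbit with probability $e^{-O(h)}$. This holds at every scale up to $\sqrt h$.

Next, for heavy-tailed kernels the rate of contraction varies greatly along an orbit. We follow an orbit by a sequence of choices from an alphabet of constant size. The alphabet fails only when the orbit passes close to a data point. That point then locates the orbit, so all earlier choices can be forgotten. This keeps the number of sequences polynomial.

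Finally, the target dimension must not grow with the accuracy. We allow the projection a large distortion $L$ and sample at precision $L^{-5}$. The landmarks number $L^{O(Q)}$ for an exponent $Q$, and distortion $L$ on that many points needs only $O(Q)$ dimensions.

### 1.4 Applications

**Topological inference.** The kernel limits which features can be detected, whatever the data and the bandwidth.

**Corollary 1.6.** *For the Gaussian kernel, $H_j(X^\tau)=0$ when $j>2\log(1/\tau)$. For a rational quadratic kernel, $H_j(X^\lambda)=0$ at every level when $j\ge2\alpha+1$.*

For example, no Cauchy density estimate recovers the homology of a $3$-sphere.

**Mode finding.** The landmarks also solve the global optimization problem.

**Corollary 1.7.** *Fix a rational quadratic kernel and let $\mu$ be uniform on $n$ points. A point $y$ with $\kappa(y)\ge(1-\varepsilon)\max\kappa$ can be found deterministically in time polynomial in $n$, $N$ and $1/\varepsilon$.*

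### 1.5 Roadmap

Section 2 states the results we cite. Sections 3 and 4 prove Theorem 1.1. Section 5 turns covering estimates into cubical models. Sections 6 and 7 supply these estimates and prove Theorems 1.2 and 1.3. Section 8 proves the corollaries.

## 2 Background and Preliminaries

We write $B(S,r)$ for the union of the closed balls of radius $r$ centred in $S$. Running times refer to a real RAM that can evaluate $k$ and $k'$, sample Gaussians, and diagonalize symmetric matrices in polynomial time.

**Homology** [11, 14]. On compact metric pairs, Čech homology over a field is exact and homotopy invariant, and it agrees with cellular homology on finite complexes. For decreasing compact sets, $H_*(\bigcap Y_j)=\varprojlim H_*(Y_j)$. If $H_j(Y,Y')\ne0$, then the covering dimension of $Y$ is at least $j$, and so is its Hausdorff dimension.

**Stability** [5]. Two persistence modules are $\eta$-*interleaved* if there are natural maps in both directions that raise the index by $\eta$ and whose composites are the structure maps. If the structure maps between distinct indices have finite rank, the barcodes are then within bottleneck distance $\eta$. Our modules have this property, because a finite polyhedron fits between any two compact sublevel sets at distinct levels. *Truncating* a module at $a_*$ means replacing it by zero at indices $a\ge a_*$.

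**Kirszbraun's theorem.** An $L$-Lipschitz map from a subset of one Euclidean space to another extends to an $L$-Lipschitz map on the whole space.

**Łojasiewicz's theorem** [16]. If a gradient trajectory accumulates at a point near which the function is real analytic, then it converges to that point.

**Random projection.** Let $G$ be a $t\times N$ matrix with independent $\mathcal N(0,1/t)$ entries. The Chernoff bound $(ue^{1-u})^{t/2}$ for the tails of $\chi_t^2/t$ gives, for a unit vector $v$ and $L\ge1$,
$$\mathbb P\big(|Gv|\notin[1/L,L]\big)\le2(\sqrt e/L)^t.\tag{2.1}$$

## 3 Some Properties of the Function $\Lambda$

Put $\omega=-k'$, so that $0<\omega\le1$. Write $u_p=|x-p|^2/2$ and $m(x)=\int\omega(u_p)\,d\mu(p)$.

**Lemma 3.1.** *The function $\kappa$ is $C^2$, is real analytic outside $P$, and satisfies $|\nabla\kappa|\le1$ and $\|\nabla^2\kappa\|\le1$. At a point of $X^\tau$ its Hessian has at most $\lfloor\Lambda(\tau)\rfloor$ nonnegative eigenvalues.*

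*Proof.* The gradient and Hessian of $e^{-\xi|x|^2/2}$ have norms at most $\sqrt\xi$ and $\xi$. This gives the two bounds, and $C^2$ regularity follows by dominated convergence. The Laplace transform $k$ is analytic on $(0,\infty)$, which gives analyticity outside $P$. Differentiating,
$$\nabla\kappa(x)=\int\omega(u_p)(p-x)\,d\mu,\qquad \nabla^2\kappa(x)=-m(x)I+\int k''(u_p)(x-p)(x-p)^{\top}d\mu .$$
The last integral is positive semidefinite, with trace $\int2u_pk''(u_p)\,d\mu$. On $X^\tau$ this trace is at most $\Lambda(\tau)m(x)$. So at most $\Lambda(\tau)$ eigenvalues of the integral reach $m(x)$. ∎

**Lemma 3.2.** *The number $\Lambda(\tau)$ is finite, and the table in Section 1.2 is correct.*

*Proof.* Let $U$ be independent of $\xi$, with $\mathbb Ek(U)\ge\tau$. Let $\mathbb E'$ denote expectation after reweighting by $\xi e^{-\xi U}/\mathbb E\omega(U)$. By Jensen's inequality,
$$\frac{\mathbb E[2Uk''(U)]}{\mathbb E\,\omega(U)}=2\,\mathbb E'[\xi U]\le2\log\mathbb E'e^{\xi U}=2\log\frac1{\mathbb E\,\omega(U)}.\tag{3.1}$$
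We have $\mathbb P(k(U)\ge\tau/2)\ge\tau/2$, so $\mathbb E\omega(U)\ge\frac\tau2\,\omega(k^{-1}(\tau/2))$. This proves finiteness.

For the Gaussian kernel $\omega=k$, so (3.1) is at most $2\log(1/\tau)$.

For the Matérn kernel, $\xi$ is inverse gamma with shape $\nu$ and mean $1$, so $\mathbb E\xi^{-1}=\nu/(\nu-1)$. Cauchy–Schwarz gives $\tau^2\le\mathbb E\omega(U)\cdot\mathbb E\xi^{-1}$, and we apply (3.1).

For the rational quadratic kernel, put $v=k(U)$ and $a=1/\alpha$. Then $\omega(U)=v^{1+a}$ and $2Uk''(U)=2(\alpha+1)(v^{1+a}-v^{1+2a})$. Jensen's inequality gives
$$\frac{\mathbb Ev^{1+2a}}{\mathbb Ev^{1+a}}\ge(\mathbb Ev^{1+a})^{a/(1+a)}\ge\tau^a,$$
which is the required upper bound.

In the Gaussian and rational quadratic cases, the constant $U=k^{-1}(\tau)$ attains the bound. ∎

## 4 Controlling the Core via Local Charts

Let $\varphi_s$ be the flow of $\dot x=\nabla\kappa(x)$. By Lemma 3.1 it is defined for all $s\in\mathbb R$, and each $\varphi_s$ is a bi-Lipschitz homeomorphism. For a compact set $Y$ that is forward invariant under the flow, put
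$$Y^\infty=\bigcap_{s\ge0}\varphi_s(Y)=\{x:\varphi_s(x)\in Y\text{ for all }s\in\mathbb R\}.$$
The core is $\mathcal A=(X^\tau)^\infty$. It is compact and invariant, and it contains the critical points in $X^\tau$.

### 4.1 Homology of the Core

**Lemma 4.1.** *For $\lambda\ge\tau$, the inclusion $\mathcal A\cap X^\lambda\subset X^\lambda$ induces an isomorphism in homology.*

*Proof.* Let $Y$ be compact and forward invariant. For $s\ge0$, the homeomorphism $\varphi_s:Y\to\varphi_s(Y)$ is homotopic in $Y$ to the identity. Hence $\varphi_s(Y)\subset Y$ induces an isomorphism. Passing to the inverse limit, so does $Y^\infty\subset Y$.

The sets $X^\lambda$ and $\mathcal A\cap X^\lambda$ are both compact and forward invariant, and they have the same $Y^\infty$. ∎

### 4.2 Charts at Critical Points

**Lemma 4.2.** *Every critical point $c\in X^\tau$ is the centre of an open ball $B_c$ such that*
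$$W_c=\{x:\varphi_s(x)\in B_c\text{ for all }s\le0\}$$
*is a Lipschitz image of a subset of $\mathbb R^d$.*

*Proof.* Let $H=\nabla^2\kappa(c)$, and let $E$ be the span of its eigenvectors with nonnegative eigenvalues. Lemma 3.1 gives $\dim E\le d$. Choose $\gamma>0$ so that all other eigenvalues are at most $-4\gamma$. Choose $B_c$ so that $\|\nabla^2\kappa-H\|\le\gamma$ on it.

For $x,x'\in W_c$ and $s\le0$, write $e(s)=\varphi_s(x)-\varphi_s(x')=e_1+e_2$ with $e_1\in E$ and $e_2\perp E$. Since $B_c$ is convex, $|\dot e-He|\le\gamma|e|$. Thus $V=|e_2|^2-|e_1|^2$ satisfies
$$\tfrac12\dot V=\langle e_2-e_1,\dot e\rangle\le-4\gamma|e_2|^2+\gamma|e|^2\le-\gamma V .$$
It follows that $V(0)\le e^{2\gamma s}V(s)$ for $s\le0$. As $V$ is bounded, $V(0)\le0$. So $W_c$ is the graph of a $1$-Lipschitz function on a subset of $E$. ∎

### 4.3 Final Result: Exact Embedding

*Proof of Theorem 1.1.* Part 2 follows from the definition of $\mathcal A$ and Lemma 4.1.

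**Dimension.** Let $x\in\mathcal A$. Its backward trajectory is bounded, so its limit set is nonempty and connected. If this set contains a point outside $P$, the trajectory converges by Łojasiewicz's theorem. Otherwise the limit set is a single point of $P$. In both cases the trajectory converges to a critical point in $X^\tau$.

These critical points form a compact set, which is covered by finitely many balls $B_c$. The backward trajectory of $x$ eventually stays in one of them. Hence $\mathcal A$ is covered by the sets $\varphi_j(W_c)$ with $j\in\mathbb N$, and Lemma 4.2 gives part 1.

**Projection.** Put $t=2d+1$ and let $G$ be Gaussian. By part 1, the difference set $\mathcal A-\mathcal A$ has Hausdorff dimension at most $2d$.

Fix $r,M>0$. Cover $\{v\in\mathcal A-\mathcal A:|v|\ge r\}$ by balls $B(v_i,\delta_i)$ centred in it, with $\sum\delta_i^t$ arbitrarily small. If $\|G\|\le M$ and $\ker G$ meets the $i$th ball, then $|Gv_i|\le M\delta_i$. This has probability at most $C_t(M\delta_i/r)^t$. Summing over $i$ and letting $r\to0$ and $M\to\infty$ shows that $G$ is almost surely injective on $\mathcal A$. It is then a homeomorphism onto its image, which proves part 3.

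**Sharpness.** Choose $U$ with $\mathbb Ek(U)\ge\tau$ and $\mathbb E[2Uk''(U)]>d'\,\mathbb E\omega(U)$. Let $\mu$ be the law of $\sqrt{2U}$ times an independent, uniformly random signed coordinate vector of $\mathbb R^{d'}$. Then $\kappa(0)\ge\tau$, $\nabla\kappa(0)=0$, and
$$\nabla^2\kappa(0)=\Big(\tfrac1{d'}\mathbb E[2Uk''(U)]-\mathbb E\,\omega(U)\Big)I\succ0 .$$
So a small closed ball $B$ about $0$ lies in $X^\tau$, and $\lambda=\min_{\partial B}\kappa$ exceeds $\kappa(0)$.

Since $0\notin X^\lambda$, the boundary of $B$ is a nonzero class in $H_{d'-1}(X^\lambda)$. This class vanishes in $X^\tau$. By exactness, any compact filtration $(Y^\lambda)$ with the same module has $H_{d'}(Y^\tau,Y^\lambda)\ne0$. Its dimension is therefore at least $d'$. ∎

## 5 Approximation of Persistent Modules

Let $f:\mathbb R^N\to\mathbb R$ be $1$-Lipschitz. Put $Y_a=\{f\le a\}$, and assume that $Y=Y_{a_*}$ is compact. A *descent map* is a continuous map $T:\mathbb R^N\to\mathbb R^N$ such that $f\le f(x)$ on the segment $[x,Tx]$ for every $x$.

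**Definition 5.1.** Let $Q\ge1$ and $0<\rho\le R/2$. A descent map is *$(Q,R)$-compressive at scale $\rho$* if $|Tx-x|\le R$ on $Y$ and there is an integer $J\ge1$ for which the following hold.

- **(C1)** There is a set $S$ of at most $(R/\rho)^Q$ points with $T^J(Y)\subset B(S,\rho)$.
- **(C2)** For every $z\in\mathbb R^N$ and $r\in[\rho,R]$, there is a set $S(z,r)$ of at most $(R/\rho)^Q$ points with $T^j(Y\cap B(z,r))\subset B(S(z,r),3r)$ for $0\le j\le J$.

**Proposition 5.2.** *Let $0<\eta\le R/2$, $L=16R/\eta$ and $\rho=R/L^5$. Suppose $T$ is $(Q,R)$-compressive at scale $\rho$, and put $r=2L^2\rho$. Given $S$ and the sets $S(y,r)$ for $y\in S$, one can compute a cubical model in dimension $t=\lceil100Q\rceil$, and its barcode, with $NL^{O(Q)}$ operations and $L^{O(Q)}$ evaluations of $f$. With probability at least $0.99$, its module is $\eta$-interleaved with $H_*(Y_a)$ after both are truncated at $a_*$.*

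*Proof.* **Landmarks.** Let $S_1=S\cup\bigcup_{y\in S}S(y,r)$. Let $S'$ consist of the points $(1-\lambda)y+\lambda y'$, where $y,y'\in S_1$ and $\lambda\in[0,1]$ is a multiple of $1/\lceil R/r\rceil$. Then $S\subset S'$. Since $L\ge32$, we have $|S'|\le L^{24Q}$.

Let $\Phi_\lambda(x)$, for $\lambda\in[0,1]$, traverse the polygonal path $x,Tx,\dots,T^Jx$, spending equal time on each edge. This is a homotopy from the identity to $T^J$, and $f(\Phi_\lambda x)\le f(x)$. Moreover,
$$\Phi_\lambda\big(Y\cap B(S,r)\big)\subset B(S',4r).\tag{5.1}$$
Indeed, rounding the parameter along an edge moves a point by at most $r$. By (C2), replacing the ends of the edge by points of $S_1$ moves it by at most $3r$ more.

**Projection.** Take $G$ as in (2.1). It changes every distance in $S'$ by a factor in $[1/L,L]$, except with probability at most
$$|S'|^2(\sqrt e/L)^t\le L^{48Q-t/2}\le L^{-2}.$$
Assume that it does. By Kirszbraun's theorem, $G|_{S'}$ and its inverse extend to $L$-Lipschitz maps $\Gamma:\mathbb R^N\to\mathbb R^t$ and $\Gamma':\mathbb R^t\to\mathbb R^N$. These extensions are used only in the analysis.

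**The model.** Tile $\mathbb R^t$ by closed cubes of diameter $L\rho$. Put $S_a=S\cap Y_a$ and $S'_a=S'\cap Y_a$. Let $C_a$ be the union of the cubes that meet $B(GS_a,L\rho)$. Let $C'_a$ be the union of those that meet $B(GS'_a,8L^3\rho)$. Then $C_a\subset C_a'$, and
$$C_a\subset B(GS_a,2L\rho),\qquad C'_a\subset B(GS'_a,16L^3\rho).$$

The unit ball of $\mathbb R^t$ has volume at most $(2\pi e/t)^{t/2}$. Each landmark therefore contributes at most $(16\sqrt{2\pi e}\,L^2)^t$ cubes, each with $3^t$ faces. They can be listed by searching through adjacent cubes.

The complexes change at no more than $|S'|$ values of $a$. Gaussian elimination gives the ranks of all maps $H_*(C_a)\to H_*(C'_b)$ with $a\le b$, and hence the barcode, in time $L^{O(Q)}$.

**The maps.** Let $a\le a_*$ and $x\in Y_a$. By (C1), $T^Jx$ is within $\rho$ of some $y\in S$, and $f(y)\le a+\rho$. So $\Psi=\Gamma\circ T^J$ maps $Y_a$ into $C_{a+\eta}$. Since $16L^4\rho=\eta$, the map $\Gamma'$ sends $C'_a$ into $Y_{a+\eta}$. Neither map depends on $a$, so both commute with inclusions.

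For the two composites, assume $a+2\eta<a_*$.

**First composite.** With $x$ and $y$ as above, both $T^Jx$ and $\Gamma'\Psi x$ lie in the ball $B(y,L^2\rho)$, which is contained in $Y_{a+2\eta}$. Follow $\Phi$ from $x$ to $T^Jx$, and then the straight segment to $\Gamma'\Psi x$. This is a homotopy from the inclusion $Y_a\subset Y_{a+2\eta}$ to $\Gamma'\Psi$.

**Second composite.** Let $z\in C_a$, so that $|z-Gy|\le2L\rho$ for some $y\in S_a$. The point $x=\Gamma'z$ lies in $B(y,r)$, so $f(x)\le a+r$ and $x\in Y$. The segment $[z,\Gamma x]$ lies in $B(Gy,2L^3\rho)\subset C'_a$.

By (5.1), each $\Phi_\lambda x$ is within $4r$ of some $y'\in S'$. This point has $f(y')\le a+5r\le a+\eta$. Hence $\Gamma\Phi_\lambda x\in B(Gy',8L^3\rho)\subset C'_{a+\eta}$. The segment followed by the path $\Gamma\Phi_\lambda x$ is a homotopy from the inclusion $C_a\subset C'_{a+2\eta}$ to $\Psi\Gamma'$.

**Interleaving.** Put $M_a=\operatorname{im}(H_*(C_a)\to H_*(C'_a))$. Then $\Psi$ induces maps $H_*(Y_a)\to M_{a+\eta}$, and $\Gamma'$ induces maps $M_a\to H_*(Y_{a+\eta})$. Every class of $M_a$ comes from $C_a$, so the two homotopies show that both composites are structure maps. At indices $a_*$ and above the truncated modules vanish, and there is nothing to check. ∎

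## 6 Local Approximation Strategy for the Gaussian Kernel

Let $k(u)=e^{-u}$ and $F=\log(1/\kappa)$. Define probability measures $w_x$ and the mean-shift map $T$ by
$$dw_x(p)=e^{F(x)-|x-p|^2/2}\,d\mu(p),\qquad Tx=\int p\,dw_x(p).$$
Then $\nabla F(x)=x-Tx$ and $\nabla^2F(x)=I-\operatorname{Cov}(w_x)\preceq I$. The definition of $w_x$ and Jensen's inequality give
$$\int e^{|x-p|^2/2}\,dw_x(p)=e^{F(x)},\qquad|x-Tx|^2\le2F(x).\tag{6.1}$$
Thus $f=\sqrt{2F}$ is $1$-Lipschitz. The Hessian bound gives $F(x-\lambda\nabla F(x))\le F(x)$ for $\lambda\in[0,1]$, so $T$ is a descent map. We take $a_*=\sqrt{2h}$, so that $Y=X^\tau$.

### 6.1 One Noisy Step

**Lemma 6.1.** *Let $x\in Y$, $0<\zeta\le10\sqrt h$ and $|z-x|\le\zeta$. Put $\sigma=\zeta/(20\sqrt h)$, and let $g$ be a standard Gaussian vector. Then*
$$\mathbb P\big(|T(z+\sigma g)-Tx|\le\zeta/2\big)\ge e^{-410h}.$$

*Proof.* Put $y=Tx$ and $\phi(v)=\log\int e^{\langle v,p-y\rangle}dw_x(p)$. This function is convex and has minimum $\phi(0)=0$. We have $dw_{x+v}=e^{\langle v,p-y\rangle-\phi(v)}dw_x$, and therefore
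$$\nabla\phi(v)=T(x+v)-y,\qquad\Delta\phi(v)\le\int|p-y|^2\,dw_{x+v}.$$
Since $|p-y|^2/4\le|p-x|^2/2+|x-y|^2/2$, (6.1) gives $\int e^{|p-y|^2/4}dw_x\le e^{2h}$.

Let $\gamma$ be the law of $\sigma g$. Using Jensen's inequality, $\phi\ge0$ and $\sigma\le1/2$,
$$\mathbb E_\gamma\phi\le\log\int e^{\sigma^2|p-y|^2/2}dw_x\le4\sigma^2h,$$
$$\mathbb E_\gamma e^{\Delta\phi/8}\le\int e^{(1/8+\sigma^2/2)|p-y|^2}dw_x\le e^{2h}.$$

Let $\tilde\gamma$ be the probability measure proportional to $e^{-\phi/\sigma^2}\gamma$. By the first bound, its normalizing constant is at least $e^{-4h}$, so $\tilde\gamma\le e^{4h}\gamma$. By the second bound,
$$\mathbb E_{\tilde\gamma}\Delta\phi\le8\log\mathbb E_{\tilde\gamma}e^{\Delta\phi/8}\le48h.$$
Convexity gives $\langle v,\nabla\phi(v)\rangle\ge0$. As $\nabla\phi$ is bounded, we may integrate by parts:
$$\mathbb E_{\tilde\gamma}|\nabla\phi|^2\le\mathbb E_{\tilde\gamma}\langle\nabla\phi,\nabla\phi+v\rangle=\sigma^2\,\mathbb E_{\tilde\gamma}\Delta\phi\le48\sigma^2h .$$
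Now $\zeta/2=10\sigma\sqrt h$. By Markov's inequality, the set $E=\{|\nabla\phi|\le\zeta/2\}$ has $\tilde\gamma(E)\ge1/2$. Hence $\gamma(E)\ge e^{-4h}/2$.

Let $\gamma'$ be the law of $z-x+\sigma g$. Cauchy–Schwarz gives
$$\gamma(E)^2\le\gamma'(E)\,e^{|z-x|^2/\sigma^2}\le\gamma'(E)\,e^{400h}.$$
So $\gamma'(E)\ge e^{-408h}/4\ge e^{-410h}$. ∎

### 6.2 Proof of Theorem 1.2

**Sampling a cover.** Suppose a random point lands in $B(y,r)$ with probability at least $\delta$, for every $y$ in a set $Z$. Then $\lceil\delta^{-2}\rceil$ independent copies cover $Z$ within distance $3r$, except with probability $\delta^{-1}e^{-1/\delta}$. To see this, take a maximal subset of $Z$ with pairwise distances greater than $2r$. It has at most $1/\delta$ points, and it suffices to hit the $r$-ball about each.

**Compression.** Put $R=2\sqrt h$. By (6.1), $|Tx-x|\le R$ on $Y$. Given $\rho\le R/2$, put $J=\lceil\log_2(3R/\rho)\rceil$ and $\delta=e^{-410h(J+1)}$. Consider the chain
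$$z_{j+1}=T\Big(z_j+\frac{\zeta_j}{20\sqrt h}\,g_j\Big),$$
where the $g_j$ are independent standard Gaussian vectors.

For (C1), draw $z_0$ from $\mu$ and take $\zeta_j=2^{-j}R$. Every $x\in Y$ satisfies $\mu(B(x,R))\ge e^{-h}-e^{-2h}\ge e^{-2h}$. Applying Lemma 6.1 along the orbit of $x$ gives $|z_J-T^Jx|\le\rho/3$ with probability at least $\delta$. Sampling $z_J$ produces $S$.

For (C2), take $z_0=z$ and $\zeta_j=r$. For $x\in Y\cap B(z,r)$ and $j\le J$, we have $|z_j-T^jx|\le r$ with probability at least $\delta$. Sampling each $z_j$ produces $S(z,r)$.

All these sets have at most $(J+1)\lceil\delta^{-2}\rceil=(R/\rho)^{O(h)}$ points, so $Q=O(h)$. Proposition 5.2 requires at most $\delta^{-3}$ sampled covers. The probability that any of them fails is at most $\delta^{-4}e^{-1/\delta}<0.01$.

**Conclusion.** Apply Proposition 5.2 with $\eta=\varepsilon\sqrt h/2$, so that $L=64/\varepsilon$. Each evaluation of $T$ or $f$ costs $O(nN)$, which gives the running time. The change of index $a\mapsto a^2/2$ from $f$ to $F$ is $\sqrt{2h}$-Lipschitz on $[0,a_*]$. The error for $F$ is therefore at most $\varepsilon h$.

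**Lower bound.** Put $d=\lfloor h/8\rfloor\ge2$. Let $\mu$ be uniform on a $2\sqrt d$-net of the sphere of radius $4\sqrt d$ in $\mathbb R^d$, chosen on the sphere and with at most $5^d$ points. Then $F(0)=8d$, while $F\le2d+d\log5\le4d$ on the sphere.

The truncated barcode thus has a bar in degree $d-1$ of length at least $4d\ge h/4$. A model with error below $h/8$ must have homology in that degree. A finite complex in $\mathbb R^t$ can have such homology only if $t\ge d$. ∎

## 7 Local Approximation Strategy for Heavy-Tailed Kernels

Assume that $2\beta=\sup_\tau\Lambda(\tau)$ is finite. Taking $U$ constant in the definition of $\Lambda$ gives
$$u\,|\omega'(u)|\le\beta\,\omega(u)\qquad(u>0).\tag{7.1}$$
In this section, $c$ and $C$ denote positive constants that depend only on the kernel.

Let $\mu$ be uniform on $P$. Put $f=1-\kappa$, $Y=X^\tau$ and $R=n(2+r_\tau)$. Every $x\in Y$ is within $r_\tau$ of $P$, so (7.1) gives
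$$m(x)\ge\omega(R^2/2)/n\ge R^{-C}\qquad(x\in Y).\tag{7.2}$$

For a small constant $\theta\in(0,1)$, to be fixed below, let
$$Tx=x+\theta\nabla\kappa(x),\qquad q=1-\theta^2/2 .$$
By Lemma 3.1, $f$ is $1$-Lipschitz, and $T$ is a $2$-Lipschitz descent map with steps of length at most $1$. We write $x_j=T^jx$ and $m_j=m(x_j)$. The *weight* of a stretch of the orbit is the sum of its $m_j$.

### 7.1 Tracks and Corrections

A pair $(z,\zeta)$ with $\zeta>0$ *covers* $x$ if $|x-z|\le\zeta$. Its *track* is the sequence that starts at $z_0=z$ and continues by
$$z_{j+1}=z_j+\theta\int\hat\omega_j(p)(p-z_j)\,d\mu,\qquad \hat\omega_j(p)=\omega\Big(\frac{|z_j-p|^2+\zeta^2}2\Big).$$
The term $\zeta^2$ treats the unknown error $x-z$ as if it were orthogonal to the data.

Put $\hat m_j=\int\hat\omega_j\,d\mu\le1$. The track ends at the first index $\ell$ with $\sum_{j<\ell}\hat m_j\ge1$, or at $\ell=\lceil R^{C_0}\rceil$ if that comes first. Here $C_0$ is a large constant. In both cases $\sum_{j<\ell}\hat m_j\le2$.

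Let $v_{jp}$ be the unit vector along $p-z_j$, or zero if $p=z_j$. The matrix
$$M=\sum_{j<\ell}\int\hat\omega_j(p)\,v_{jp}v_{jp}^\top\,d\mu$$
has trace at most $2$. Fix an orthonormal eigenbasis, and call its vectors with eigenvalue at least $\theta^2$ *leading*. There are at most $2/\theta^2$ of them. The *corrections* of $(z,\zeta)$ are the pairs $(z,q\zeta)$ and $(z\pm\theta\zeta v,q\zeta)$, where $v$ is leading.

**Lemma 7.1.** *Let $\theta$ be sufficiently small, and let $(z,\zeta)$ cover $x\in Y$. Let $i$ be the first index below $\ell$ with $\operatorname{dist}(x_i,P)<\zeta/4$, and put $i=\ell$ if there is none.*

1. *We have $|x_j-z_j|\le2\zeta$ for $j\le i$, and $\sum_{j<i}m_j\le C$. If $i=\ell$, this sum is at least $c$.*
2. *If $i=\ell$ and no correction covers $x$, then $|x_\ell-z_\ell|\le q\zeta$.*

*Proof.* The constants in this proof do not depend on $\theta$. Put $e_j=x_j-z_j$ and $\omega_j(p)=\omega(|x_j-p|^2/2)$. Subtracting the two recursions gives
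$$e_{j+1}=(1-\theta m_j)e_j+\theta\int(\omega_j-\hat\omega_j)(p-z_j)\,d\mu.\tag{7.3}$$

**Comparing weights.** Suppose that $j<i$ and $|e_j|\le2\zeta$. For $p\in P$, put $b=|x_j-p|^2$ and $\hat b=|z_j-p|^2+\zeta^2$. Then $b\le8\hat b$. Since $b\ge\zeta^2/16$, we also have $\hat b\le2b+9\zeta^2\le146\,b$. By (7.1),
$$c\,\hat\omega_j\le\omega_j\le C\hat\omega_j,\qquad|\omega_j-\hat\omega_j|\le C\hat\omega_j\,|b-\hat b|/\hat b .$$
Now $b-\hat b=2\langle e_j,z_j-p\rangle+|e_j|^2-\zeta^2$, and both $|z_j-p|^2$ and $\zeta|z_j-p|$ are at most $\hat b$. Therefore
$$|\omega_j-\hat\omega_j|\,|p-z_j|\le C\hat\omega_j\Big(|\langle e_j,v_{jp}\rangle|+\big||e_j|-\zeta\big|\Big).\tag{7.4}$$

**Part 1.** Equations (7.3) and (7.4) give $|e_{j+1}-e_j|\le C\theta\hat m_j\zeta$. For small $\theta$, induction yields
$$|e_j-e_0|\le C\theta\zeta\le\zeta\qquad(j\le i).\tag{7.5}$$
So $|e_j|\le2\zeta$ for $j\le i$, and $c\,\hat m_j\le m_j\le C\hat m_j$ for $j<i$. This gives the upper bound on the weight.

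Suppose $i=\ell$. By (7.2) and the choice of $C_0$, the sum of the $\hat m_j$ reaches $1$ before the track is cut off. This gives the lower bound.

**Part 2.** Since $(z,q\zeta)$ does not cover $x$, we have $(1-\theta)\zeta\le|e_0|\le\zeta$.

If a leading vector $v$ had $|\langle e_0,v\rangle|\ge\theta\zeta$, then for one choice of sign we would have $|e_0\mp\theta\zeta v|^2\le(1-\theta^2)\zeta^2\le q^2\zeta^2$. A correction would then cover $x$. So $|\langle e_0,v\rangle|<\theta\zeta$ for every leading $v$, and consequently $e_0^\top Me_0\le3\theta^2\zeta^2$.

By Cauchy–Schwarz and (7.5),
$$\sum_{j<\ell}\int\hat\omega_j\Big(|\langle e_j,v_{jp}\rangle|+\big||e_j|-\zeta\big|\Big)d\mu\le C\theta\zeta .$$
Together with (7.3), (7.4) and part 1, this gives $|e_\ell|\le(e^{-c\theta}+C\theta^2)\zeta$. For small $\theta$ the right side is at most $q\zeta$. ∎

Fix such a $\theta$, and let $c_0$ be the least integer with $q^{c_0}\le1/4$. Let $\mathcal T(z,\zeta)$ be the set of tracks of all pairs obtained from $(z,\zeta)$ by at most $c_0$ successive corrections. It has a bounded number of members.

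**Lemma 7.2 (One round).** *There are constants $c_1,C_1>0$ with the following property. If $(z,\zeta)$ covers $x\in Y$, there are a track in $\mathcal T(z,\zeta)$ and an index $i'\ge1$ such that $x_0,\dots,x_{i'-1}$ lie within $2\zeta$ of the track and have weight at most $C_1$. Moreover, one of the following holds.*

- *Restart: $x_{i'}$ is within $q\zeta$ of $T(P)$.*
- *Advance: $x_{i'}$ is within $q\zeta$ of the end of the track, and the weight is at least $c_1$.*

*Proof.* Pass to a correction that covers $x$ for as long as one exists, but at most $c_0$ times. We reach a pair $(z',\zeta')$ that covers $x$, with $\zeta'\le\zeta$. Either none of its corrections covers $x$, or $\zeta'\le\zeta/4$. Apply Lemma 7.1 to this pair.

If $i<\ell$, take $i'=i+1$. Since $T$ is $2$-Lipschitz, $x_{i'}$ is within $\zeta/2\le q\zeta$ of $T(P)$.

If $i=\ell$, take $i'=\ell$. When no correction covers $x$, part 2 bounds the final error by $q\zeta'$. Otherwise part 1 bounds it by $2\zeta'\le\zeta/2$.

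The bounds on the weight follow from part 1 and $m_j\le1$. ∎

### 7.2 Counting the Tracks

**Lemma 7.3.** *There is a constant $Q$ such that $T$ is $(Q,R)$-compressive at every scale $\rho\le1$. Each set in Definition 5.1 can be constructed deterministically in time polynomial in $N$ and $R/\rho$.*

*Proof.* Let $g_0$ be the least integer with $q^{g_0}R\le\rho/2$, and put $\Theta=C_1(g_0+1)$. Both numbers are $O(\log(R/\rho))$.

**Construction.** Fix a finite set $Z$ and a radius $r\in[\rho,R]$.

- A *root* is a pair whose centre is in $Z\cup T(P)$ and whose radius is $\max(q^gr,\rho/2)$ for some integer $0\le g\le g_0$.
- A *successor* of $(z,\zeta)$ is a pair whose centre is the end of a track in $\mathcal T(z,\zeta)$ and whose radius is $\max(q\zeta,\rho/2)$.

Consider all pairs $(z,\zeta)$ reached from a root by at most $(\Theta+1)/c_1$ successor steps. Let $\Sigma(Z,r)$ be the set of points on the tracks in their families $\mathcal T(z,\zeta)$. Each pair has a bounded number of successors, and each track has $R^{O(1)}$ points. Hence
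$$|\Sigma(Z,r)|\le(|Z|+n)(R/\rho)^{O(1)}.$$

**Following an orbit.** Let $x\in Y\cap B(Z,r)$, and write $W_j=\sum_{i<j}m_i$. Start from a root of radius $r$ that covers $x$, and apply Lemma 7.2 repeatedly. After each round, replace the radius $\zeta$ by $\max(q\zeta,\rho/2)$. A restart leads to a root, and an advance leads to a successor.

Suppose $W_j\le\Theta+1$. At most $(\Theta+1)/c_1$ advances precede the round that contains $x_j$, so the track of that round belongs to $\Sigma(Z,r)$. If also $W_j\ge\Theta$, then at least $g_0$ rounds precede it, so its radius is $\rho/2$. Thus
$$\operatorname{dist}\big(x_j,\Sigma(Z,r)\big)\le\begin{cases}2r&\text{if }W_j\le\Theta+1,\\ \rho&\text{if }\Theta\le W_j\le\Theta+1.\end{cases}\tag{7.6}$$

**The covers.** Put $S=\Sigma(P,R)$. Let $x\in Y$ and suppose $W_j\ge\Theta$. Since each $m_i$ is at most $1$, some stretch $x_{j_0},\dots,x_{j-1}$ has weight in $[\Theta,\Theta+1]$. Its first point lies in $Y\subset B(P,R)$. Applying (7.6) to the orbit of $x_{j_0}$ shows that $x_j\in B(S,\rho)$.

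By (7.2), $W_J\ge\Theta$ for $J=\lceil\Theta R^C\rceil$, which proves (C1). For (C2), take $S(z,r)=S\cup\Sigma(\{z\},r)$. The first set handles the indices with $W_j\ge\Theta$, and the second handles the rest. Since $n\le R/\rho$, all these sets have $(R/\rho)^{O(1)}$ points, and the construction lists them in polynomial time. ∎

### 7.3 Proof of Theorem 1.3

Take $\tau=\eta=\varepsilon$ and $a_*=1-\varepsilon$. The scale in Proposition 5.2 satisfies $\rho\le\eta\le1$, so Lemma 7.3 applies. We obtain a model in the constant dimension $\lceil100Q\rceil$, in time polynomial in $N$ and in $L=16n(2+r_\varepsilon)/\varepsilon$.

After truncation at $1-\varepsilon$, its barcode is within $\varepsilon$ of that of $1-\kappa$. The entire barcode of $1-\kappa$ lies in $[0,1]$, so truncation changes it by at most $\varepsilon$ more. ∎

## 8 Application details

*Proof of Corollary 1.6.* The Gaussian statement follows from parts 1 and 2 of Theorem 1.1.

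For a rational quadratic kernel, choose $\tau\le\lambda$ so small that $X^\tau$ contains the convex hull of $P$. Moving a point straight to its nearest point in the hull does not increase its distance to any point of $P$. Hence $X^\tau$ is contractible, and $H_j(\mathcal A)=0$.

Also $\dim\mathcal A\le\Lambda(\tau)<2\alpha+2\le j+1$, so $H_{j+1}(\mathcal A,\mathcal A\cap X^\lambda)=0$. Exactness gives $H_j(\mathcal A\cap X^\lambda)=0$, and Lemma 4.1 gives $H_j(X^\lambda)=0$. ∎

*Proof of Corollary 1.7.* Apply Lemma 7.3 with $\tau=1/(2n)$ and $\rho=\varepsilon/n$. A global maximizer has $\kappa\ge1/n$ and is fixed by $T$. It therefore lies in $T^J(Y)$, within $\rho$ of $S$. Since $\kappa$ is $1$-Lipschitz, the best point of $S$ has value at least $\max\kappa-\varepsilon/n\ge(1-\varepsilon)\max\kappa$. ∎
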